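# Double Descent of Matching Estimators in Clustered Observational Studies with Unit-Level Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

In a clustered observational study, it is often cheaper to sample more units per cluster than to add clusters. We ask whether this improves the nearest-neighbor matching estimator when treatment varies within clusters and matching uses both cluster-level and unit-level covariates. It can make the estimator polynomially worse. Consider $R$ clusters with sizes of order $n$, with $d$ cluster-level and $p$ unit-level covariates, under a random-intercept model. As $n$ grows, the variance falls, rises back to order $1/R$ at $n\asymp R^{p/d}$, and then falls again. At the peak, the rate is the same as with one unit per cluster. For the average treatment effect on the treated, the peak occurs in every design that we consider. For the average treatment effect, it occurs if and only if the design violates an explicit symmetry. We establish asymptotic normality on the ascent and around the peak, show that the cluster-weighted bootstrap remains consistent there, and remove the peak by centering the matching weights within clusters.

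## 1 Introduction

### 1.1 The Value of Additional Units in a Cluster

Cui, Yang, Reich and Gill (2022) compare two fishing policies using 9987 sites nested in 215 marine protected areas. Their outcome model has a random intercept for each area, and they recommend matching sites on both area-level and site-level covariates. Because some areas contain sites under both policies, their Section 6 extends the method to treatments that vary within a cluster.

This extension raises a new question. When a whole cluster receives one treatment, its random effect enters the estimator with one sign, and no number of sites can average it out. When treatment varies within the cluster, the random effect enters with both signs and may cancel. Does matching achieve this cancellation? In particular, if the number of clusters is held fixed and more units are sampled in each, does the estimator improve?

### 1.2 Previous Work: Matching in Unstructured and Clustered Data

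For $N$ independent units, the bias-corrected matching estimator has variance of order $1/N$ (Abadie and Imbens, 2006, 2011), and a weighted bootstrap estimates this variance (Otsu and Rai, 2017). The limiting variance is now known for a fixed number of matches (Chen and Han, 2026) and for a diverging number (Lin, Ding and Han, 2023). These results do not cover clustered covariates, which lie on $R$ parallel slices of the covariate space.

For clustered data, Hanson and Sunderam (2012) study variance estimation, and Arpino and Cannas (2016) compare matching within and across clusters. Cui et al. (2022) state a root-$N$ limit theorem for growing clusters of size $O(N^{1/2})$ and indicate that it carries over to unit-level treatment. We refer to that version of their paper; a journal version is Cui et al. (2025).

The net weight that an estimator gives to a cluster is a familiar quantity. Yang (2018) calibrates propensity score weights so that it vanishes, and it is one term in the bias decomposition of Ben-Michael, Feller and Keele (2026). We know of no earlier calculation of its size for nearest-neighbor matching.

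The term double descent is due to Belkin et al. (2019). Nakkiran (2019) shows that more data can hurt least squares when the sample size approaches the number of parameters. In our setting, the dimensions and the number of matches are fixed.

### 1.3 Our Contribution: The Variance as a Function of Cluster Size

We give upper and lower bounds on the variance that hold uniformly in the cluster size. They agree up to constants, except in one range far beyond the peak. Table 1 shows the simplest case. Increasing the cluster size from $R^{1/3}$ to $R$ multiplies the sample size by $R^{2/3}$ and multiplies the variance by a factor of order $R^{1/3}$.

**Table 1.** Order of the variance with one covariate at each level, $R$ clusters of size $n$, and a constant treatment probability other than $1/2$.

| Cluster size | Variance | Direction in $n$ |
|---|---|---|
| $1\le n\le R^{1/3}$ | $1/(Rn)$ | falls to $R^{-4/3}$ |
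| $R^{1/3}\le n\le R$ | $n^{1/2}R^{-3/2}$ | rises to $R^{-1}$ |
| $R\le n\le R^2$ | $R/n^2$ | falls to $R^{-3}$ |
| $n\ge R^2$ | $1/(Rn)$ | falls |

This happens with the true outcome regression, no unmeasured confounding, and bounded moments for the number of times each unit is matched.

Section 2 describes the mechanism, and Section 3 gives the model. Section 4 presents the variance bounds, Section 5 treats inference, and Section 6 gives a remedy. Section 7 discusses limitations. All proofs are in the Supplementary Material.

## 2 An Exploratory View of the Matches

This section is informal, and no proof relies on it.

A match within a cluster cancels that cluster's random effect exactly. A match across clusters leaves the difference of two random effects. When clusters are very large, nearly every unit finds its match in its own cluster. When clusters are small, the matches of each cluster are spread over many others, and their contributions nearly balance.

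Between these extremes, each cluster exchanges a positive fraction of its matches with a few neighbors. A cluster whose covariate lies in a crowded spot supplies more matches than it receives. The imbalance depends on the random gaps between cluster-level covariates, so it is shared by all units in the cluster and does not average out. Treated and control matches create imbalances of opposite signs, but these generally differ in size because the two arms have different densities.

## 3 Notation, Assumptions and Estimands

### 3.1 Clustered Data

Cluster $r=1,\ldots,R$ has a covariate $Z_r\in\mathcal Z\subset\mathbb R^d$ and $n_r=nL_r$ units. Unit $i$ in this cluster has a covariate $X_{ir}\in\mathcal X\subset\mathbb R^p$, a treatment $A_{ir}\in\{0,1\}$ and an outcome $Y_{ir}=Y_{ir}(A_{ir})$. Write $S_{ir}=(X_{ir},Z_r)$, $N=\sum_rn_r$ and $m=p+d$, where $p,d\ge1$. Only the integers $R$ and $n$ vary.

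**Assumption 1 (Design).** The sets $\mathcal X$ and $\mathcal Z$ are compact convex polytopes with nonempty interiors.

(i) The pairs $G_r=(Z_r,L_r)$ are independent and identically distributed. The covariate $Z_r$ has density $f$. The size factor $L_r$ is independent of $Z_r$ and takes finitely many positive integer values.

(ii) Given $\mathcal G=(G_1,\ldots,G_R)$, the pairs $(X_{ir},A_{ir})$ are independent, with
$$P(X_{ir}\in dx,A_{ir}=a\mid\mathcal G)=g_a(x,Z_r)\,dx.$$

(iii) The functions $f$, $g_0$ and $g_1$ are Lipschitz and strictly positive on their domains.

**Assumption 2 (Outcomes).** For Lipschitz functions $\mu_0$ and $\mu_1$,
$$Y_{ir}(a)=\mu_a(S_{ir})+\alpha_r+\epsilon_{ir}.$$
The families $(\alpha_r)$ and $(\epsilon_{ir})$ are each independent and identically distributed, and are independent of each other and of the design. They have mean zero, positive variances $\sigma_\alpha^2$ and $\sigma_\epsilon^2$, and finite fourth moments.

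The estimands are the sample average treatment effect (ATE),
$$\bar\tau=N^{-1}\sum_{i,r}\{\mu_1(S_{ir})-\mu_0(S_{ir})\},$$
and the corresponding average $\bar\tau^t$ over the $N_1$ treated units (ATT). They equal the population effects when $\mu_1-\mu_0$ is constant, as in the simulations of Cui et al. (2022).

### 3.2 Matching Estimators

Fix $M\ge1$. Each unit is matched, with replacement, to the $M$ units of the opposite arm that are closest in Euclidean distance on $S$. Any fixed block-diagonal Mahalanobis distance reduces to this case by a linear change of variables.

Let $K_{ir}$ be the number of times that unit $(i,r)$ serves as a match, and put $w_{ir}=(2A_{ir}-1)(1+K_{ir}/M)$. The bias-corrected estimators are
$$
\hat\tau=\frac1N\sum_{i,r}\hat\tau_{ir},\qquad
\hat\tau_{ir}=\hat\mu_1(S_{ir})-\hat\mu_0(S_{ir})+w_{ir}\{Y_{ir}-\hat\mu_{A_{ir}}(S_{ir})\},
$$
$$
\hat\tau^t=\frac1{N_1}\sum_{i,r}\Big\{A_{ir}-(1-A_{ir})\frac{K_{ir}}M\Big\}\{Y_{ir}-\hat\mu_0(S_{ir})\}.
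$$
An arm has fewer than $M$ units with probability exponentially small in $Rn$. In that event, all its units are used as matches, and a unit's own weight $1$ is replaced by its number of matches divided by $M$. Empty averages are zero.

Let $\tilde\tau$ and $\tilde\tau^t$ be the estimators with $\hat\mu_a=\mu_a$. These are the simple matching estimators with their conditional bias removed exactly. Define the *net weight* of cluster $r$ as $D_r=\sum_iw_{ir}$. Then
$$
\tilde\tau-\bar\tau=\frac1N\sum_rD_r\alpha_r+\frac1N\sum_{i,r}w_{ir}\epsilon_{ir}.\tag{1}
$$
We study $V=E(\tilde\tau-\bar\tau)^2$ and $V^t=E(\tilde\tau^t-\bar\tau^t)^2$. Sections 5 and 6 allow estimated $\mu_a$.

For each $z$, define a signed measure $\nu_z$ on $(0,\infty)$ by
$$
\int\varphi\,d\nu_z=\int_{\mathcal X}\big[g_0(x,z)\varphi\{g_1(x,z)\}-g_1(x,z)\varphi\{g_0(x,z)\}\big]dx.\tag{2}
$$
We call the design *symmetric at $z$* if $\nu_z=0$. This holds if the propensity score equals $1/2$ at $(x,z)$ for all $x$. Taking $\varphi=1$ shows that it fails whenever $P(A_{ir}=1\mid Z_r=z)\ne1/2$.

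## 4 Large Sample Properties

Two scales govern the problem:
$$h=\min\{(Rn)^{-1/m},\,n^{-1/p}\},\qquad k=Rh^d.$$
Here $h$ is the typical distance to a match, and $k$ is the order of the expected number of other clusters within that distance. Note that $k\ge1$ exactly when $n\le R^{p/d}$. Let $\theta=2$ if $L_r$ is constant and $\theta=1$ otherwise, and set
$$
\psi=\begin{cases}k^{-1}+h,&k\ge1,\\ k^\theta,&k<1.\end{cases}
$$

**Theorem 1.** *Under Assumptions 1 and 2, there are positive constants $c,C,R_0$ for which (i) and (ii) hold for all $R\ge R_0$ and $n\ge1$.*

*(i) In every design,*
$$V\le\frac CR\Big(\frac1n+\psi+kh^2\,\mathbb I\{k<1\}\Big).$$

*(ii) If the design is asymmetric at some boundary point of $\mathcal Z$, then*
$$V\ge\frac cR\Big(\frac1n+\psi\Big).$$
*If it is asymmetric at some point of $\mathcal Z$, the same bound holds with $h$ omitted from $\psi$.*

*(iii) If the design is symmetric everywhere, then $RV\to0$ whenever $R,n\to\infty$.*

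Thus, at $n\asymp R^{p/d}$, the variance is of order $1/R$ if and only if the design is asymmetric somewhere. The ATT has no such exception.

**Theorem 2.** *Under Assumptions 1 and 2, the displayed upper and lower bounds of Theorem 1 hold for $V^t$ in every design.*

The proofs are in Section S2. The extra term $kh^2$ is $O(n^{-1}+\psi)$ in each of three cases:

- Cluster sizes are unequal, since $kh^2\le k$.
- $d\le2$, since $h^2\le h^d\le k$.
- $p\le4$, since $kh^2\le k^2+h^4\le k^2+n^{-1}$.

Otherwise, it can matter only when $n>R^{p/(d-2)}$. Substituting for $h$ and $k$ gives the following result.

**Corollary 1.** *Let $n\asymp R^\gamma$, and exclude the case of equal sizes with $d\ge3$, $p\ge5$ and $\gamma>p/(d-2)$. Then $V^t\asymp R^{-1-\kappa(\gamma)}$, where*
$$
\kappa(\gamma)=\begin{cases}
\min\Big\{\gamma,\ \dfrac{1+\gamma}{m},\ \dfrac{p-d\gamma}{m}\Big\},&0\le\gamma\le p/d,\\[2mm]
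\min\{\gamma,\ \theta(d\gamma/p-1)\},&\gamma\ge p/d.
\end{cases}
$$
*The same holds for $V$ if the design is asymmetric at some boundary point.*

On $[0,p/d]$, the exponent $\kappa$ vanishes at both ends. Its maximum and maximizer are
$$
\kappa^*=\min\Big\{\frac p{p+2d},\frac1{d+1}\Big\},\qquad
\gamma^*=\max\Big\{\frac p{p+2d},\frac{p-1}{d+1}\Big\}.
$$
Between $n=R^{\gamma^*}$ and $n=R^{p/d}$, the variance therefore grows by a factor of order $R^{\kappa^*}$. With one cluster-level covariate and at least two unit-level covariates, this factor is $R^{1/2}$.

Up to the peak, the variance is of order $1/N$ exactly when
$$\gamma\le\min\{p/(p+2d),\ 1/(m-1)\}.$$
This threshold never exceeds $1/2$. The condition $n=O(N^{1/2})$ of Cui et al. (2022) permits every $\gamma\le1$, so in no dimension does it ensure variance of order $1/N$.

## 5 Variance Estimation

A large variance could be caused by rare samples. The next result shows that the peak describes typical errors, and that the bootstrap detects it.

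Let $T_r=\sum_i(\hat\tau_{ir}-\hat\tau)$. We use the cluster-weighted bootstrap in the form analyzed in the supplement of Cui et al. (2022). A replicate is $N^{-1}\sum_rM_r^*T_r$, where $(M_r^*)$ is multinomial with $R$ trials and equal probabilities. Its conditional variance is $\hat V=N^{-2}\sum_rT_r^2$. Write $\Delta_a=\hat\mu_a-\mu_a$, and let $\operatorname{Lip}$ denote the Lipschitz constant.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $R\to\infty$ with $R^{3/2}V\to\infty$ and $RnV\to\infty$. If $h\max_a\operatorname{Lip}(\Delta_a)=o_p(V^{1/2})$, then*
$$V^{-1/2}(\hat\tau-\bar\tau)\xrightarrow{d}N(0,1).$$
*If, in addition, $\mu_1-\mu_0$ is constant and $\max_a\|\Delta_a\|_\infty=O_p(R^{-1/4})$, then $\hat V/V\xrightarrow{p}1$.*

The proof is in Section S3. For a design that is asymmetric at a boundary point, the conditions on $V$ cover the whole ascent $\gamma^*<\gamma\le p/d$ and the start of the second descent. On the ascent $V\ge ch/R$, so $\operatorname{Lip}(\Delta_a)=O_p(R^{-1/2})$ suffices.

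When $d=1$ and $k=o(R^{1/3})$, we also have $h^2=o(V)$ in this range. The normal limit then holds for the simple matching estimator, with $\hat\mu_a=0$. For example, when $n=R$ in Table 1, its error is of exact order $N^{-1/4}$.

## 6 Extension to Cluster-Centered Weights

Equation (1) suggests forcing every net weight to zero, as Yang (2018) does for propensity score weights. Replacing $w_{ir}$ by $w_{ir}-D_r/n_r$ gives
$$
\hat\tau^c=\hat\tau-\frac1N\sum_rD_r\hat\alpha_r,\qquad
\hat\alpha_r=\frac1{n_r}\sum_i\{Y_{ir}-\hat\mu_{A_{ir}}(S_{ir})\}.
$$
The matches are unchanged.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that $\Delta_a(s)=\sum_{j=1}^J\hat b_j\varphi_j(a,s)$ for finitely many fixed functions $\varphi_j$ that are Lipschitz in $s$, with $\hat b_j=O_p(R^{-1/2})$. Then, as $R\to\infty$ with any sequence of $n$,*
$$(\hat\tau^c-\bar\tau)^2=O_p\Big\{\frac1R\Big(\frac1n+h^2\Big)\Big\}.$$

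The proof is in Section S4. The condition describes a correctly specified linear model estimated at the cluster rate, and no sample splitting is needed. The bound decreases in $n$. When $p\le2$, it gives the root-$N$ rate at every cluster size.

## 7 Discussion

Matching on covariates at both levels moves from pooled matching to within-cluster matching as clusters grow. We have shown that the transition is costly: at its midpoint, the entire gain in rate from sampling many units per cluster is lost. An analyst can assess this before seeing outcomes, because the random effects contribute exactly $\sigma_\alpha^2\sum_r(D_r/N)^2$ to the conditional variance.

Several limitations remain. We determine orders rather than constants, so the results do not say how large the peak is in a given data set. When $p$ is much larger than $d$, the peak requires very large clusters, although the root-$N$ rate is lost much earlier. We assume continuous covariates, a fixed metric and conditionally independent treatments. Finally, if effects vary between clusters, a population estimand carries an additional sampling variance that can itself be of order $1/R$.

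# Supplementary Material

Section S1 reduces the variance to a function of the cluster-level data. Section S2 proves Theorems 1 and 2, and Sections S3 and S4 prove Theorems 3 and 4.

Throughout, $R$ is large, and $c,C$ are positive constants that do not depend on $R$ or $n$. The volume of the unit ball in $\mathbb R^j$ is $\omega_j$, and $\bar L=EL_1$. Ties in distance have probability zero.

We use two facts about $\mathcal X$ and $\mathcal Z$. A ball of bounded radius centered in either set has at least a fixed fraction of its volume inside that set. The points of either set within distance $\rho$ of its boundary have volume at most $C\rho$.

For a square-integrable function $F$ of independent variables $\xi_j$, we also use
$$
\sum_j\operatorname{Var}\{E(F\mid\xi_j)\}\le\operatorname{Var}F\le\sum_jE(F-F_j)^2,\tag{S1}
$$
where $F_j$ is any square-integrable function that does not involve $\xi_j$. The first inequality is the Hájek projection bound. The second is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1).

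## S1 Preliminary Lemmas

Every match adds $1/M$ to the net weight of the cluster containing its treated member, and subtracts $1/M$ from that of the cluster containing its control member. Write $D=(D_1,\ldots,D_R)$ and $\bar D=E(D\mid\mathcal G)$.

**Lemma 1.** *Every moment of $K_{ir}$ and of $|D_r|/n$, conditional on $\mathcal G$, is bounded by a constant. Moreover,*
$$E(\|D-\bar D\|_2^2\mid\mathcal G)\le CRn,$$
*and deleting one cluster changes $\bar D$ by at most $Cn$ in $\ell_1$ norm.*

*Proof.* We use the cone argument of Stone (1977). Condition on $\mathcal G$, all covariates, and the treatment $a$ of one unit $j$. The other treatments are independent, with probabilities bounded away from $0$ and $1$.

Cover $\mathbb R^m$ by a fixed number of cones with apex $S_j$ and angular diameter less than $\pi/3$. Order the units in each cone by distance from $S_j$. If $i'$ precedes $i$, then $|S_i-S_{i'}|<|S_i-S_j|$. Hence $i$ can use $j$ as a match only if fewer than $M$ of its predecessors have treatment $a$. The number of such units in a cone is dominated by a negative binomial variable with fixed parameters. This bounds the moments of $K_j$, and Minkowski's inequality bounds those of $|D_r|/n$.

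Deleting a set $I$ of units removes at most $\sum_{j\in I}(M+K_j)$ matches and creates at most $\sum_{j\in I}K_j$. It therefore changes $D$ by at most $4\sum_{j\in I}(1+K_j)$ in $\ell_1$ norm. Taking $I$ to be a single unit and applying (S1) to each $D_r$, conditionally on $\mathcal G$, gives the second assertion. Taking $I$ to be a cluster gives the third. ∎

Define
$$q(t)=M^{-1}P\{\operatorname{Poisson}(t)<M\}.$$
For $t>0$, we have $q'(t)<0$ and $q(t)+|q'(t)|\le Ce^{-t/2}$.

Given $\mathcal G$, the expected number of arm-$a$ units within distance $\rho$ of $(x,z)$ is $\Lambda^a(x,z,\rho)=\sum_j\ell_j^a(x,z,\rho)$, where
$$
\ell_j^a(x,z,\rho)=n_j\int_{\mathcal X}g_a(x'',Z_j)\,\mathbb I\{|x''-x|^2+|Z_j-z|^2<\rho^2\}\,dx''.
$$
For $s\ge2$, put $\rho=(|x-x'|^2+|Z_s-Z_1|^2)^{1/2}$ and
$$
\begin{aligned}
H_s^a=nL_1L_s\iint_{\mathcal X^2}\big[&g_{1-a}(x,Z_s)g_a(x',Z_1)\,q\{\Lambda^a(x,Z_s,\rho)\}\\
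&-g_{1-a}(x,Z_1)g_a(x',Z_s)\,q\{\Lambda^a(x,Z_1,\rho)\}\big]dx\,dx'.
\end{aligned}\tag{S2}
$$
The first term represents matches that cluster $1$ supplies to cluster $s$, and the second represents matches that it receives from cluster $s$. Let
$$\delta=\sum_{s\ge2}(H_s^1-H_s^0).$$

**Lemma 2.** *We have $|\bar D_1/n-\delta|\le C/n$, and*
$$RV\asymp n^{-1}+E\delta^2.\tag{S3}$$

*Proof.* Condition on $\mathcal G$, a unit seeking a match, and a candidate in arm $a$. The candidate is selected if fewer than $M$ other arm-$a$ units lie in the ball that is centered at the seeker and passes through the candidate. This count is a sum of independent Bernoulli variables with parameters $\pi_i$.

If the parameters of the two conditioned units are included, the $\pi_i$ sum to the corresponding value $\Lambda$ of $\Lambda^a$. Each cluster contains at least $n$ identically distributed units, so $\pi_i\le\min(1,\Lambda/n)$.

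Replace the Bernoulli variables, one at a time, by Poisson variables with the same means. Then add Poisson variables for the two conditioned units. A replacement changes the selection probability by at most $\pi_i^2P(U<M)$, and an addition changes it by at most $\pi_iP(U<M)$, where $U$ is the sum of the other variables present. At every step,
$$P(U<M)\le e^MEe^{-U}\le C\exp\{-(1-e^{-1})\Lambda\}.$$
The selection probability thus differs from $Mq(\Lambda)$ by at most $Cn^{-1}e^{-\Lambda/2}$. Summing over pairs of units gives
$$
\Big|\frac{\bar D_1}n-\delta\Big|\le\frac Cn\sum_a\sum_{s\ge2}n\iint\big\{e^{-\Lambda^a(x,Z_s,\rho)/2}+e^{-\Lambda^a(x,Z_1,\rho)/2}\big\}dx\,dx'.
$$

We claim that the double sum is bounded. Let $\Pi$ be the conditional mean measure of the arm-$a$ units. It gives no mass to spheres and dominates $cn$ times the sum of the Lebesgue measures on the slices $\mathcal X\times\{Z_s\}$. For any point $v$,
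$$\int e^{-\Pi\{B(v,|u-v|)\}/2}\,\Pi(du)\le\int_0^\infty e^{-t/2}dt=2.$$
This handles the second exponential. For the first, let $Q$ be one of the cones of Lemma 1, with apex $v$. If $u\in Q$, then $B(u,|u-v|)$ contains $Q\cap B(v,|u-v|)$, apart from the apex. The same bound therefore applies on each cone, which proves the claim.

Finally, (1) gives
$$V=E\Big[N^{-2}\Big(\sigma_\epsilon^2\sum_{i,r}w_{ir}^2+\sigma_\alpha^2\|D\|_2^2\Big)\Big].\tag{S4}$$
We have $N\asymp Rn$, and $|w_{ir}|\ge1$ when both arms have at least $M$ units. Lemma 1 and exchangeability now give $RV\asymp n^{-1}+E(\bar D_1/n)^2$, and (S3) follows. ∎

The last lemma shows that the two arms can cancel each other only in a symmetric design.

**Lemma 3.** *Let $\phi$ be continuous on $(0,\infty)$ and not identically zero, with $|\phi(b)|\le Ce^{-cb}$. Let $\nu$ be a nonzero finite signed measure with compact support in $(0,\infty)$, and let $j>0$. Then*
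$$b\mapsto\int\phi(t^{1/j}b)\,\nu(dt)$$
*is continuous, tends to zero at infinity, and is not identically zero.*

*Proof.* The first two properties follow by dominated convergence. For $\operatorname{Re}s>0$, the Mellin transform of the function is
$$\Big\{\int_0^\infty\phi(b)b^{s-1}db\Big\}\Big\{\int t^{-s/j}\nu(dt)\Big\}.$$
Each factor is analytic. On a vertical line, each is the Fourier transform of a nonzero finite measure. Neither is identically zero, so their product is not identically zero. ∎

We will also use that $\{z:\nu_z\ne0\}$ is relatively open in $\mathcal Z$. Indeed, (2) is continuous in $z$ for every continuous $\varphi$.

## S2 Proofs of Theorems 1 and 2

Put $h_0=n^{-1/p}$ and $\lambda=Rh_0^d$. If $\lambda\le1$, then $h=h_0$ and $k=\lambda$. If $\lambda\ge1$, then $k=\lambda^{p/m}$.

### S2.1 Upper Bound for Large Clusters

Suppose that $\lambda$ is bounded; constants may depend on the bound. In (S2), substitute
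$$v_j=(Z_j-Z_1)/h_0,\qquad x'=x+h_0y,\qquad u=\rho/h_0=(|y|^2+|v_s|^2)^{1/2},$$
so that $n\,dx'=dy$. Define
$$
P_j(u)=\omega_p\sum_{i=1}^RL_i(u^2-|v_i-v_j|^2)_+^{p/2},
$$
$$
\Phi_s(t)=tL_1L_s\int_{\mathbb R^p}\big[q\{tP_s(u)\}-q\{tP_1(u)\}\big]dy.
$$
Here $t$ ranges over the values of $g_0$ and $g_1$. Let $U_j=e^{-c|v_j|}$ for a sufficiently small $c$. We first show that
$$
\Big|H_s^a-\int_{\mathcal X}g_{1-a}(x,Z_1)\Phi_s\{g_a(x,Z_1)\}dx\Big|\le Ch_0U_s.\tag{S5}
$$

For $j\in\{1,s\}$, cluster $j$ alone contributes at least $cu^p$ to both $\Lambda^a(x,Z_j,\rho)$ and $P_j(u)$. As functions of $(x,y)$, both integrands being compared are therefore bounded by $Ce^{-cu}$. The points $x$ within distance $\rho$ of $\partial\mathcal X$ have volume at most $Ch_0u$.

For all other $x$, we have $x'\in\mathcal X$. With $t=g_a(x,Z_1)$, Lipschitz continuity gives
$$|\Lambda^a(x,Z_j,\rho)-tP_j(u)|\le C\rho P_j(u),$$
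and both $\Lambda^a(x,Z_j,\rho)$ and $tP_j(u)$ are at least $cP_j(u)$. The integrands thus differ by at most
$$C\rho\sum_{j\in\{1,s\}}\{1+P_j(u)\}e^{-cP_j(u)}\le Ch_0ue^{-cu}.$$
Integrating over $x$ and $y$ proves (S5). By (2),
$$
\Big|\delta-\sum_{s\ge2}\int\Phi_s\,d\nu_{Z_1}\Big|\le Ch_0\sum_{s\ge2}U_s.\tag{S6}
$$

We always have $|\Phi_s|\le CU_s$. A cluster $i\notin\{1,s\}$ contributes at most $Cu^p\mathbb I\{|v_i|\le2u\}$ to $P_s(u)$ and $P_1(u)$. Hence deleting a set $I$ of such clusters changes $\Phi_s$ by at most
$$CU_s\sum_{i\in I}U_i.\tag{S7}$$
If $L_s=L_1$ and all other clusters are deleted, then $P_s=P_1$. For equal sizes, we therefore have $|\Phi_s|\le CU_s\sum_{i\notin\{1,s\}}U_i$.

Given $Z_1$, the variables $U_2,\ldots,U_R$ are independent, lie in $[0,1]$, and have means at most $Ch_0^d$. With all indices at least $2$, expanding the squares gives
$$
E\Big(\sum_sU_s\Big)^2\le C(\lambda+\lambda^2),\qquad
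E\Big(\sum_{s\ne i}U_sU_i\Big)^2\le C(\lambda^2+\lambda^3+\lambda^4).
$$
It follows from (S6) that
$$
E\delta^2\le C(\lambda^\theta+\lambda h_0^2),\qquad
E\delta^2\le C\lambda h_0^2\ \text{ if every }\nu_z=0.\tag{S8}
$$

### S2.2 Lower Bound for Large Clusters

Let $R\to\infty$ with $\lambda$ bounded, so that $h_0\to0$. Suppose that $\nu_{z_0}\ne0$. By openness, we may take $z_0$ in the interior of $\mathcal Z$.

If $\theta=1$, let $l_1<l_2$ be two possible values of $L_1$. If $\theta=2$, let $l_1$ be its only value and put $l_2=2l_1$. With $u=(|y|^2+b^2)^{1/2}$, define
$$
\phi(b)=l_1l_2\int_{\mathbb R^p}\big[q\{\omega_p(l_2u^p+l_1|y|^p)\}-q\{\omega_p(l_1u^p+l_2|y|^p)\}\big]dy.
$$
This function is continuous and decays exponentially. It is negative for $b>0$, because $q$ is strictly decreasing.

Consider a configuration consisting only of cluster $1$, with size factor $l_1$, and $\theta$ clusters at the same rescaled location $v$, each with size factor $l_2/\theta$. Rescaling $y$ shows that $\sum_s\Phi_s(t)=\phi(t^{1/p}|v|)$. By Lemma 3, we can choose $v$ such that
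$$\eta=\Big|\int\phi(t^{1/p}|v|)\,\nu_{z_0}(dt)\Big|>0.$$

For small $\varepsilon$ and large $T$, let $\mathcal E$ be the event that:

- $|Z_1-z_0|\le\varepsilon$ and $L_1=l_1$;
- exactly $\theta$ other clusters have $|v_j|\le T$;
- each of those has $|v_j-v|\le\varepsilon$ and $L_j=l_2/\theta$.

For large $R$,
$$P(\mathcal E)\ge c_\varepsilon\binom{R-1}{\theta}h_0^{d\theta}(1-CT^dh_0^d)^R\ge c_{\varepsilon,T}\lambda^\theta.$$

On $\mathcal E$, delete the clusters with $|v_j|>T$. Then $\sum_s\int\Phi_s\,d\nu_{Z_1}$ is a continuous function of $Z_1$ and the remaining $v_j$, and this function does not depend on $R$ or $n$. Its absolute value is at least $3\eta/4$ if $\varepsilon$ is small enough.

By (S7) and $|\Phi_s|\le CU_s$, restoring the distant clusters changes the sum by at most $C\sum_{|v_j|>T}U_j$. For large $R$, the expectation of this bound given $\mathcal E$ is at most
$$C\lambda\int_{|v'|>T}e^{-c|v'|}dv',$$
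which is below $\eta/4$ if $T$ is large enough. The error in (S6) has conditional expectation $O(h_0)$. Thus $E(|\delta|\mid\mathcal E)\ge\eta/4$ eventually, and Jensen's inequality gives
$$\liminf\lambda^{-\theta}E\delta^2>0.\tag{S9}$$

### S2.3 Upper Bound for Small Clusters

Suppose that $k\ge1$, so that $h=(Rn)^{-1/m}$ and $nh^p=1/k$. We now rescale by $h$, writing $v_s=(Z_s-Z_1)/h$, $x'=x+hy$ and $u=\rho/h$. In (S2), $n\,dx'$ becomes $k^{-1}dy$.

Fix $(x,z)\in\mathcal X\times\mathcal Z$ and $\rho\le\operatorname{diam}(\mathcal X\times\mathcal Z)$. Let $\Lambda'=\sum_{j\ge4}\ell_j^a(x,z,\rho)$. Every $\ell_j^a$ is at most $Cu^p/k$. For $j\ge4$, it is nonzero with probability at most $Ch^du^d$. It is at least $cu^p/k$ when $|Z_j-z|\le\rho/2$, which has probability at least $ch^du^d$. Independence gives
$$
Ee^{-\Lambda'/2}\le\exp\{-c\min(ku^d,u^m)\}\le Ce^{-cu},\tag{S10}
$$
$$
E(\Lambda'-E\Lambda')^4\le C\big(k^{-3}u^{d+4p}+k^{-2}u^{2d+4p}\big).\tag{S11}
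$$
Also,
$$
E\Lambda'=(1-3/R)\,\bar L\,h^{-m}\int_{B((x,z),\rho)\cap(\mathcal X\times\mathcal Z)}g_a(x'',z')f(z')\,dx''dz'.\tag{S12}
$$

Let $b_1=\operatorname{dist}(Z_1,\partial\mathcal Z)/h$ and $s\in\{2,3\}$. If $b_1>2u$, the integration regions in (S12) for $z=Z_s$ and $z=Z_1$ are translates of each other. The two means then differ by at most $Chu^{m+1}$. Otherwise, they differ by at most $Cu^m$.

Conditionally on $G_1,G_2,G_3$, the $L^4$ norm of $\Lambda^a(x,Z_s,\rho)-\Lambda^a(x,Z_1,\rho)$ is therefore at most
$$C(1+u)^{m+1}\big(k^{-1/2}+h+\mathbb I\{b_1\le2u\}\big).$$
Denote these two values of $\Lambda^a$ by $\Lambda_s$ and $\Lambda_1$. The integrand in (S2) is bounded by
$$C(hu+|\Lambda_s-\Lambda_1|)(e^{-\Lambda_s/2}+e^{-\Lambda_1/2}).$$
The Cauchy–Schwarz and Minkowski inequalities, together with (S10), give
$$
\big[E\{(H_s^a)^2\mid G_1,G_2,G_3\}\big]^{1/2}\le Ck^{-1}e^{-c|v_s|}\big(k^{-1/2}+h+e^{-cb_1}\big).
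$$
We have $E(e^{-c|v_s|}\mid G_1)\le Ch^d$ and $Ee^{-cb_1}\le Ch$. Since $Rh^d=k$, another application of Cauchy–Schwarz yields
$$
E\delta^2\le2\sum_a\big\{RE(H_2^a)^2+R^2E|H_2^aH_3^a|\big\}\le C(k^{-1}+h).\tag{S13}
$$

### S2.4 Lower Bounds for Small Clusters

Let $k\to\infty$, so that $R\to\infty$ and $h\to0$. For fixed $u$, (S11) shows that $\Lambda^a-E\Lambda'\to0$ in probability, conditionally on the first three clusters. The same holds with cluster $2$ deleted. Below, $l$ is a possible value of $L_1$, and
$$w=(y,\zeta)\in\mathbb R^p\times\mathbb R^d,\qquad \beta=\bar Lf(z)g_a(x,z).$$

**The term $h$.** Let $z$ lie in the relative interior of a facet of $\mathcal Z$ with inward unit normal $\mathbf n$. When $d=1$, a facet is an endpoint and carries counting measure. Condition on $Z_1=z+hb\mathbf n$ and $L_1=l$, where $b>0$.

Let $W(b,u)$ be the volume of the part of a radius-$u$ ball in $\mathbb R^m$ that lies inside a half-space, when its center is at depth $b$. Substitute $Z_2=Z_1+h\zeta$ in $(R-1)E(H_2^a\mid G_1)$. By (S12) and dominated convergence, with the bound (S10), this expectation tends to
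$$
l\int_{\mathcal X}g_{1-a}(x,z)\,\beta\int_{\zeta\cdot\mathbf n>-b}\big[q\{\beta W(b+\zeta\cdot\mathbf n,|w|)\}-q\{\beta W(b,|w|)\}\big]dw\,dx.
$$
Rescaling $w$ by $\beta^{1/m}$ and subtracting the two arms gives
$$
E(\delta\mid G_1)\to l\int\chi\big[\{\bar Lf(z)t\}^{1/m}b\big]\,\nu_z(dt),\tag{S14}
$$
where
$$\chi(b)=\int_{\zeta\cdot\mathbf n>-b}\big[q\{W(b+\zeta\cdot\mathbf n,|w|)\}-q\{W(b,|w|)\}\big]dw.$$

The function $\chi$ is continuous on $[0,\infty)$. It decays exponentially, since its integrand vanishes for $|w|\le b/2$. Also $\chi(0)<0$, because $W(b',u)>W(0,u)$ for $b',u>0$. By Lemma 3, the limit in (S14) is a nonzero continuous function of $b$ whenever $\nu_z\ne0$.

If the design is asymmetric at a boundary point, it is asymmetric on a subset of some facet with positive surface measure. The map $(z,b)\mapsto z+hb\mathbf n$ has Jacobian $h$. Jensen's inequality and Fatou's lemma therefore give
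$$\liminf h^{-1}E\delta^2>0.\tag{S15}$$

**The term $1/k$.** A superscript $-2$ indicates that cluster $2$ has been deleted. Put $\Gamma=E(\delta-\delta^{-2}\mid G_1,G_2)$. Since $\delta^{-2}$ does not involve $G_2$, the projection bound in (S1) gives
$$E\delta^2\ge(R-1)\,E\operatorname{Var}(\Gamma\mid G_1).\tag{S16}$$

Fix an interior point $z$, and condition on $Z_1=z$, $Z_2=z+hv$ and $L_1=L_2=l$. Up to its sign, the contribution of arm $a$ to $k\Gamma$ is
$$kE(H_2^a\mid G_1,G_2)+k(R-2)E(H_3^a-H_3^{a,-2}\mid G_1,G_2).$$
The first term tends to zero by dominated convergence, because the two parts of its integrand have the same limit.

In the second term, substitute $Z_3=z+h\zeta$, so that $\rho=h|w|$. For $x$ in the interior of $\mathcal X$,
$$
\begin{aligned}
k\ell_2^a(x,Z_3,\rho)&\to l\,g_a(x,z)\,\omega_p(|w|^2-|v-\zeta|^2)_+^{p/2},\\
k\ell_2^a(x,Z_1,\rho)&\to l\,g_a(x,z)\,\omega_p(|w|^2-|v|^2)_+^{p/2}.
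\end{aligned}
$$
At either center, $\Lambda^a\to\beta\omega_m|w|^m$ in probability. By the mean value theorem, $k\{q(\Lambda^a)-q(\Lambda^a-\ell_2^a)\}$ converges in probability to $q'(\beta\omega_m|w|^m)$ times the corresponding limit above. Its absolute value is at most $C|w|^pe^{-\Lambda'/2}$, so (S10) again permits dominated convergence. After rescaling $w$, the contribution of arm $a$ tends to
$$l^2\int_{\mathcal X}g_{1-a}(x,z)g_a(x,z)\,\beta^{-p/m}\,\Xi(\beta^{1/m}|v|)\,dx,$$
where
$$
\Xi(|v|)=\omega_p\int_{\mathbb R^m}q'(\omega_m|w|^m)\big\{(|w|^2-|v-\zeta|^2)_+^{p/2}-(|w|^2-|v|^2)_+^{p/2}\big\}dw.
$$
This integral depends only on $|v|$, by rotation invariance. It is continuous, and it decays exponentially because its integrand vanishes for $|w|\le|v|/2$. Moreover,
$$\Xi(0)=\omega_p\int q'(\omega_m|w|^m)(|y|^p-|w|^p)\,dw>0.$$
Combining the two arms, we obtain
$$
k\Gamma(v)\to F_z(v)=l^2\{\bar Lf(z)\}^{-p/m}\int\Xi\big[\{\bar Lf(z)t\}^{1/m}|v|\big]\,t^{d/m}\,\nu_z(dt).
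$$

Suppose that $\nu_z\ne0$. Lemma 3, applied to $t^{d/m}\nu_z(dt)$, shows that $F_z$ is continuous and nonconstant on some ball $B$. For small $h$,
$$
\operatorname{Var}(\Gamma\mid G_1)\ge ch^d\inf_{b\in\mathbb R}\int_B\{\Gamma(v)-b\}^2dv
=\frac{ch^d}{2|B|}\iint_{B^2}\{\Gamma(v)-\Gamma(v')\}^2dv\,dv'.
$$
Since $Rh^d=k$, Fatou's lemma gives $\liminf k(R-1)\operatorname{Var}(\Gamma\mid G_1)>0$ at $G_1=(z,l)$.

If the design is asymmetric somewhere, this holds for all $z$ in a nonempty open set. A second application of Fatou's lemma, in (S16), yields
$$\liminf kE\delta^2>0.\tag{S17}$$

### S2.5 Completion of the Proofs

Part (i) of Theorem 1 follows from (S3), (S8) and (S13).

If part (ii) failed, (S3) would give a sequence with $R\to\infty$ and $E\delta^2/\psi\to0$. Pass to a subsequence on which either $k$ is bounded or $k\to\infty$. In the first case, $\lambda$ is bounded and $\psi\le2\lambda^\theta$, which contradicts (S9). The second case contradicts (S15) and (S17). Only (S15) requires asymmetry at the boundary, so this argument also proves the version with $h$ omitted.

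For part (iii), use the same two kinds of subsequence. If $k\to\infty$, then $E\delta^2\to0$ by (S13). If $k$ is bounded, then $E\delta^2\to0$ by the second bound in (S8). Now apply (S3).

For Theorem 2, retain only the matches sought by treated units. Outside an event of probability at most $Ce^{-cRn}$, both arms have size of order $Rn$. On that exceptional event, the conditional mean squared error is bounded, because the absolute weights sum to at most $2N_1$. Lemmas 1 and 2 therefore hold for the ATT, with $\delta=-\sum_sH_s^0$.

Every estimate and limit above was obtained for each arm separately. The proof thus applies with $\nu_z$ replaced by the measure $\nu_z^t$ defined by
$$\int\varphi\,d\nu_z^t=-\int_{\mathcal X}g_1(x,z)\varphi\{g_0(x,z)\}dx.$$
This measure is nonzero for every $z$. ∎

## S3 Proof of Theorem 3

**Concentration of the net weights.** Let $Q=\|\bar D\|_2^2/n^2$, which is a function of $G_1,\ldots,G_R$. By Lemma 1, the coordinates of $\bar D/n$ are bounded both before and after a cluster is deleted, and the deletion changes this vector by at most $C$ in $\ell_1$ norm. It therefore changes $Q$ by at most $C$, and (S1) gives $\operatorname{Var}Q\le CR$.

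By (S4), Lemma 1 and $RnV\to\infty$, we have $EQ\asymp R^2V$. Hence $\operatorname{Var}Q/(EQ)^2\le C/(R^3V^2)\to0$. Also,
$$E\|D-\bar D\|_2^2/n^2\le CR/n=o(EQ).$$
It follows that $\|D\|_2^2/(n^2EQ)\to1$ in $L^1$.

The ratio $N/(Rn\bar L)$ tends to one in probability and is bounded away from zero and infinity. Thus (S4) gives $V\sim\sigma_\alpha^2EQ/(R\bar L)^2$. Using $ED_r^4\le Cn^4$, we conclude that
$$
\frac{\sigma_\alpha^2\|D\|_2^2}{N^2V}\xrightarrow{p}1,\qquad
\frac{\sum_rD_r^4}{\|D\|_2^4}=O_p\Big\{\frac R{(EQ)^2}\Big\}=o_p(1).\tag{S18}
$$
Lyapunov's theorem, conditionally on the design, now applies to the first sum in (1). The second sum has variance $O\{(Rn)^{-1}\}=o(V)$. Therefore $V^{-1/2}(\tilde\tau-\bar\tau)\xrightarrow{d}N(0,1)$.

**Estimated outcome functions.** A unit has a match farther than $\rho$ only if fewer than $M$ opposite-arm units lie within distance $\rho$. By the exponential bound in the proof of Lemma 2, this has probability at most $CEe^{-\Lambda/2}\le Ce^{-c\rho/h}$. The last step uses (S10) when $k\ge1$, and $\Lambda\ge c(\rho/h)^p$ when $k<1$. Hence
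$$\bar\rho=\frac1{NM}\sum_i\sum_{j\in\mathcal J(i)}|S_i-S_j|=O_p(h),\tag{S19}$$
where $i$ runs over all units and $\mathcal J(i)$ is its set of matches.

When both arms have at least $M$ units,
$$\hat\tau-\tilde\tau=\frac1{NM}\sum_i(2A_i-1)\sum_{j\in\mathcal J(i)}\{\Delta_{1-A_i}(S_j)-\Delta_{1-A_i}(S_i)\}.$$
Consequently,
$$|\hat\tau-\tilde\tau|\le\bar\rho\max_a\operatorname{Lip}(\Delta_a),\tag{S20}$$
which is $o_p(V^{1/2})$. This proves the normal limit.

**The bootstrap variance.** When the effect is constant,
$$
T_r=D_r\alpha_r+\sum_iw_{ir}\epsilon_{ir}+\sum_i\{\Delta_1(S_{ir})-\Delta_0(S_{ir})-w_{ir}\Delta_{A_{ir}}(S_{ir})\}-n_r(\hat\tau-\bar\tau).
$$
By (S18) and the conditional Chebyshev inequality, $\sum_rD_r^2\alpha_r^2/(N^2V)\xrightarrow{p}1$. By Lemma 1 and the normal limit, the sums of squares of the other three terms are, respectively,
$$O_p(Rn),\qquad O_p(R^{1/2}n^2),\qquad O_p(Rn^2V).$$
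Each is $o_p(N^2V)$. The triangle inequality in $\mathbb R^R$ gives $\hat V/V\xrightarrow{p}1$. ∎

## S4 Proof of Theorem 4

Let $\bar\Delta_r=n_r^{-1}\sum_i\Delta_{A_{ir}}(S_{ir})$. By (1) and the definition of $\hat\tau^c$,
$$
\hat\tau^c-\bar\tau=\frac1N\sum_{i,r}\Big(w_{ir}-\frac{D_r}{n_r}\Big)\epsilon_{ir}+(\hat\tau-\tilde\tau)+\frac1N\sum_rD_r\bar\Delta_r.
$$
Centering cannot increase a sum of squares, so the first term is $O_p\{(Rn)^{-1/2}\}$ by Lemma 1. The bounds (S19) and (S20) hold at every cluster size, so the second term is $O_p(hR^{-1/2})$.

For the third term, fix one of the functions $\varphi=\varphi_j$. Write
$$
\frac1{n_r}\sum_i\varphi(A_{ir},S_{ir})=\varphi^*(Z_r)+e_r,\qquad
\varphi^*(z)=\sum_a\int_{\mathcal X}\varphi\{a,(x,z)\}g_a(x,z)\,dx.
$$
The function $\varphi^*$ is Lipschitz, and $Ee_r^2\le C/n$.

Each match contributes to $\sum_rD_r\varphi^*(Z_r)$ the difference between the values of $\varphi^*$ at its two members, divided by $M$. Hence
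$$\frac1N\Big|\sum_rD_r\varphi^*(Z_r)\Big|\le C\bar\rho=O_p(h).$$
By Cauchy–Schwarz and Lemma 1,
$$\frac1N\Big|\sum_rD_re_r\Big|\le\frac{\|D\|_2\|e\|_2}N=O_p(n^{-1/2}).$$
Multiplying by $\hat b_j=O_p(R^{-1/2})$ and summing over $j$ shows that the third term is $O_p\{R^{-1/2}(h+n^{-1/2})\}$. ∎
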